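# Beneath the Last Layer: When Mixup Implies Manifold Mixup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher, Meng and Papyan observed that input mixup produces hidden activations resembling those of manifold mixup. We ask when the training objective forces this. We study near-global minimizers of fully connected ReLU networks with weight decay, unrestricted widths and unpenalized biases, trained on mixtures of $k\ge2$ examples from $C$ classes.

For squared loss, vanishing weight decay, and a family of data that includes arbitrary class signals with orthogonal equal-norm noise, all hidden layers commute with mixing at every depth if and only if $k\ge C-1$. In that case, within-class variability vanishes in every layer. The centered class means in layer $l$ of $L$ have Gram matrix $S^{1-l/L}$, where $S$ is their Gram matrix at the input. When $k\le C-2$, commutation fails beyond a finite depth, which is $O(\log^2C)$ for equidistant class means.

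A stronger failure holds for pairwise mixup with $\alpha\ge1$, at least five classes, and generic data in dimension at least three. As $L\to\infty$ with any weight decay $o(1/L)$, only $o(L)$ layers stay within a fixed distortion of a configuration of convex combinations. This also holds for cross-entropy with balanced classes and small positive feature and classifier decay. There we prove, rather than assume, that the optimal classifier is a simplex equiangular tight frame.

## 1 Introduction

Take $N$ training inputs $x_a\in\mathbb R^D$ with one-hot labels $y_a\in\{e_1,\dots,e_C\}$, where every class occurs, and a network with hidden activations $h_1,\dots,h_{L-1}$. Papyan et al. (2020) found that late in training the last-layer activations of each class merge, and the class means form a simplex equiangular tight frame (ETF). This is called Neural Collapse.

Collapse in *every* layer is more delicate. In the deep unconstrained features model it is optimal for two classes (Súkeník et al., 2023). With many classes and layers, weight decay prefers solutions of lower rank (Súkeník et al., 2024).

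### 1.1 Mixup and manifold mixup

Mixup (Zhang et al., 2018) trains on convex combinations of examples. In its $k$-way form, indices $a_1,\dots,a_k$ are drawn independently and uniformly, $\lambda$ is drawn from $\operatorname{Dirichlet}(\alpha,\dots,\alpha)$, and

$$x^\lambda=\sum_{i=1}^k\lambda_ix_{a_i},\qquad y^\lambda=\sum_{i=1}^k\lambda_iy_{a_i}.$$

The usual choice is $k=2$ and $\alpha=1$. We take $k\ge2$ and $\alpha>0$ throughout.

Manifold mixup (Verma et al., 2019) mixes hidden activations instead of inputs. The two procedures coincide on a network whose hidden layers *commute with mixing*. We measure the failure of commutation by

$$\delta=\max_{l<L}\ \max_{a,b}\ \max_{t\in[0,1]}\big\|h_l(tx_a+(1-t)x_b)-t\,h_l(x_a)-(1-t)\,h_l(x_b)\big\|. \tag{1}$$

### 1.2 Problem statement

Fisher et al. (2024) described the last-layer geometry induced by mixup. From layer-wise trajectories, they also suggested that input mixup brings about manifold mixup in earlier layers. Their unconstrained features model has no earlier layers, so it leaves a question open.

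> *When does optimizing the input mixup objective force the hidden layers to commute with mixing, and which configuration do those layers then take?*

### 1.3 Contributions

**A sharp threshold.** For squared loss and data satisfying Assumption 1, vanishing weight decay forces $\delta\to0$ at every depth exactly when $k\ge C-1$. In that range we determine the geometry of all hidden layers (Theorem 3.1). In particular, for equidistant class means, enough mixing makes deep Neural Collapse globally optimal in a nonlinear network with any number of classes and layers.

**Failure in almost every layer.** For generic data with $C\ge k+3$, under the weight decay conditions of Theorem 3.2, almost all layers of a deep optimal network are arbitrarily distorted relative to every configuration of convex combinations.

**The classifier.** For balanced classes and small decay parameters, we remove the ETF hypothesis from the theorem of Fisher et al. (Proposition 2.1).

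### 1.4 Results summary

For pairwise mixup the results read as follows.

| Classes | Setting | Hidden layers of optimal networks |
|---|---|---|
| $C\le3$ | Assumption 1, squared loss, any depth, weight decay $\to0$ | All commute with mixing in the limit |
| $C\ge4$ | The same, with depth at least $L_0$ | Some layer does not |
| $C\ge5$ | Generic data, $D\ge3$, $\alpha\ge1$, either loss of Section 2, $L\to\infty$, weight decay $o(1/L)$ | All but $o(L)$ exceed any fixed distortion |

## 2 End-to-end model for mixup

### 2.1 Networks and objective

A network $\theta$ of depth $L\ge2$ computes

$$h_0(x)=x,\qquad h_l=(W_lh_{l-1}+b_l)_+\quad(l<L),\qquad h_L=W_Lh_{L-1}+b_L.$$

For a weight decay $\varepsilon>0$, the objective is

$$\mathbb E\,\ell\big(h_L(x^\lambda),y^\lambda\big)+\varepsilon\,\Omega(\theta),\qquad \Omega(\theta)=\sum_{l=1}^L\|W_l\|_F^2. \tag{2}$$

We consider the *squared loss* $\ell(h,y)=\|h-y\|^2$. We also consider the *cross-entropy loss* in the regularized form of Fisher et al.,

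$$\ell(h,y)=\operatorname{CE}(Wh,y)+\tfrac{\lambda_H}2\|h\|^2+\tfrac{\lambda_W}2\|W\|_F^2.$$

Here $h\in\mathbb R^d$, the classifier $W\in\mathbb R^{C\times d}$ is trained along with $\theta$, and $\lambda_H,\lambda_W>0$ are fixed. With this loss, (2) is their objective with the free features replaced by the output of an actual network.

Hidden widths are arbitrary, so the infimum of (2) may not be attained. We call a sequence of networks *near-optimal* if its objective is within $o(\varepsilon L)$ of the infimum.

We write $\Delta$ for the probability simplex in $\mathbb R^C$, $V$ for the space of vectors with coordinate sum zero, and $\Pi$ for the orthogonal projection onto $V$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros.

### 2.2 The last layer

For the cross-entropy loss, let $F(W)=\mathbb E\min_h\ell(h,y^\lambda)$. For $k=2$, minimizing $F$ is the unconstrained features problem of Fisher et al.

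**Proposition 2.1.** *Suppose that the classes are balanced, $d\ge C-1$, and $\lambda_H\lambda_W<\mathbb E\|\Pi y^\lambda\|^2/(C-1)$. There is a $g>0$ such that $W$ minimizes $F$ if and only if $WW^\top=g\Pi$. In particular, every optimal classifier is a simplex ETF.*

Appendix A.2 gives the proof. We impose these hypotheses whenever we use the cross-entropy loss.

## 3 Characterization of optimal hidden layers

### 3.1 A sharp threshold

Let $\mu_i$ and $\Sigma_i$ be the empirical mean and covariance of class $i$. Let $\xi_a$ be $x_a$ minus its class mean. Define $M:V\to\mathbb R^D$ by $Mv=\sum_iv_i\mu_i$. Then $S=M^\top M$ is the Gram matrix of the centered class means. Powers of $S$ are taken on $V$ and extended by zero on $V^\perp$.

**Assumption 1.** The matrix $S$ is positive definite on $V$, every $\xi_a$ is orthogonal to the range of $M$, and $\Gamma=\sum_i(S^{-1})_{ii}\Sigma_i$ has operator norm less than one.

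**Example.** Let $x_a=m_i+\eta_a$ for $a$ in class $i$. Let the signals $m_i$ and the class sizes $n_i$ be arbitrary. Suppose that the $\eta_a$ have a common norm $\tau>0$ and are orthogonal to each other and to all signals.

Then $\xi_a\perp\mu_j$ for all $j$, and $v^\top Sv\ge\tau^2\sum_iv_i^2/n_i$ on $V$. Hence

$$(S^{-1})_{ii}=\max_{0\ne v\in V}\frac{v_i^2}{v^\top Sv}<\frac{n_i}{\tau^2}.$$

The $\Sigma_i$ have orthogonal ranges and norms at most $\tau^2/n_i$. Assumption 1 therefore holds at every noise level and every class imbalance.

**Theorem 3.1.** *Let Assumption 1 hold and use the squared loss. Fix $L\ge2$, and take any near-optimal sequence with $\varepsilon\to0$.*

*1) **Enough mixing.** If $k\ge C-1$, then $\delta\to0$ and $\Omega\to\Omega^*:=L\operatorname{tr}S^{-1/L}$. For every hidden layer $l$, uniformly over pairs of mixed examples $(x,y)$ and $(x',y')$,*

$$\|h_l(x)-h_l(x')\|^2\longrightarrow(y-y')^\top S^{1-l/L}(y-y'). \tag{3}$$

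*Moreover, $\Omega^*$ is the minimum of $\Omega$ over networks with zero mixup loss. Every network attaining this minimum has $\delta=0$ and satisfies (3) with equality.*

*2) **Too little mixing.** If $k\le C-2$, there is a depth $L_0$, depending only on the data, such that $L\ge L_0$ implies $\liminf\delta>0$.*

*If $S$ is a multiple of $\Pi$, one can take $L_0=O(\log^2C)$ with an absolute constant. For such $S$ and $L\ge L_0$, deep Neural Collapse also fails: the training activations cannot approach the vertices of a regular simplex, one vertex per class, in all hidden layers.*

The two parts are proved in Appendices A.3 and A.4.

**Interpretation of Theorem.** In part 1, mixing the activations of any layer has the same limiting effect as mixing the inputs. The manifold mixup loss therefore tends to zero at every layer, although it is absent from the objective.

Equation (3) gives the whole layer-wise trajectory. The first layer removes all within-class variability. Each layer multiplies the class-mean Gram matrix by $S^{-1/L}$, until it becomes that of a simplex ETF at the output. If the input means are equidistant, every layer is a simplex ETF.

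The threshold has a geometric cause. Mixtures of $C-1$ examples cover the boundary of any simplex spanned by one example from each class. Boundary values determine the average of every minor of the Jacobian inside that simplex, and this rules out low-rank shortcuts. With fewer examples, the mixed labels fit into a space of smaller dimension.

The proof of part 1 needs only a vanishing loss and a nearly minimal $\Omega$. It thus covers exact minimizers of (2) at any fixed widths of at least $C-1$. It also covers Gaussian noise $\eta_a\sim\mathcal N(0,\tau^2I/D)$, in probability as $D\to\infty$ and $\varepsilon\to0$, with $N$ and the Gram matrix of the signals fixed. Such data are the image of the linearly independent data of the example under a linear map tending to an isometry. Absorbing that map into $W_1$ changes $\Omega$ by a factor $1+o(1)$.

### 3.2 Distortion in almost every layer

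Part 2 leaves open whether only a few layers are nonlinear, or whether the nonlinearity is mild. Mild curvature is expected under cross-entropy, whose optimal last-layer configuration is already curved. We therefore introduce a weak form of commutation.

Fix one training input $\bar x_i$ from each class and put $x(y)=\sum_iy_i\bar x_i$. Let $\mathcal X\subset\Delta$ be the set of vectors with at most $k$ nonzero entries.

**Definition.** Layer $l$ is *$K$-linear* if there is a linear map $A$ into a Euclidean space such that, for all $y,y'\in\mathcal X$,

$$\|A(y-y')\|\le\|h_l(x(y))-h_l(x(y'))\|\le K\|A(y-y')\|.$$

The map $A$ may depend on the layer and may be arbitrarily ill-conditioned. A layer that commutes with $k$-way mixing is $1$-linear. The optimal last-layer configuration of Fisher et al. satisfies the same inequalities with a fixed $K$, because it is a bi-Lipschitz image of $\mathcal X$.

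The data have *no intrusion* if equal mixed inputs always have equal mixed labels. When $D\ge2k-1$ this holds for almost every dataset, since any $2k$ or fewer inputs are then affinely independent. Put $\kappa=(k-1)\max(\alpha,1)$.

**Theorem 3.2.** *Let $C\ge k+3$, fix data with no intrusion, and use either loss. Let $L\to\infty$ with $\varepsilon L\to0$, and assume one of the following.*

*1) **Standard mixup:** $k=2$ and $\alpha\ge1$.*

*2) **Small weight decay:** $\liminf L^{-1}\log(1/\varepsilon)>\frac\kappa2\log k$.*

*Then, for every near-optimal sequence and every fixed $K\ge1$, only $o(L)$ hidden layers are $K$-linear.*

The proof is in Appendices A.5 and A.6.

**Interpretation of Theorem.** For standard mixup with five or more classes, no weight decay of order $o(1/L)$ makes a positive fraction of the layers linear, even in this weak sense.

The proof shows that most weight matrices nearly annihilate all but at most $k$ directions. For topological reasons, each such matrix sharply contracts some pair of mixed activations. A nonlinear layer can confine the damage to a small region, and the next contraction can occur elsewhere. In a $K$-linear layer the contraction affects a whole direction. The losses then accumulate until the labels can no longer be recovered.

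## 4 Related work

Verma et al. (2019) show that minimizing the manifold mixup loss flattens class representations. Theorem 3.1 gives conditions under which that loss is minimized without being imposed. Chaudhry et al. (2022) measured the linearity of mixup-trained networks and found the middle layers least linear, in qualitative agreement with Theorem 3.2. The notion of intrusion is due to Guo et al. (2019).

Súkeník et al. (2023, 2024) established the contrast between two and many classes for deep Neural Collapse with unconstrained features. Garrod et al. (2026) show that low-rank solutions are also preferred in deep linear models without explicit regularization. End-to-end collapse has been proved for networks with a linear head (Jacot et al., 2024), and for the last layer of residual networks of growing depth (Súkeník et al., 2025). Theorem 3.1 concerns all layers of a ReLU network at each finite depth.

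The closest techniques are those of Jacot (2023a,b). He bounds $\Omega/L$ below by $\sum_i\sigma_i^{2/L}$ for the Jacobian at any point, which gives the value $\Omega^*$ when the function is prescribed on the whole simplex. For $k=C-1$ the Jacobian is not prescribed at any interior point of that simplex. We replace the pointwise bound with the null Lagrangian identities of the calculus of variations (Dacorogna, 2008), and analyze near-equality.

The passage from a tight norm bound to nearly low-rank weights follows Jacot (2023b). Fitting through a steep scalar code, as in Appendix A.6, adapts the rank-one interpolants of Jacot (2023a). His general upper bound passes through an embedding of the labels, which is too costly for our purposes, so Lemma A.2 supplies a different competitor.

Our use of the Borsuk–Ulam theorem follows the constraint method of Blagojević et al. (2014). Proposition 2.1 uses convexity in a Gram matrix, a familiar device for unconstrained features (Fang et al., 2021).

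## 5 Conclusion

Under Assumption 1, squared loss and vanishing weight decay, input mixup implies manifold mixup at every depth precisely when at least $C-1$ examples are mixed. The hidden layers then follow the explicit trajectory $S^{1-l/L}$. With $C\ge k+3$ classes, the conditions of Theorem 3.2 lead instead to unbounded distortion in almost every layer.

These results concern near-global optima of fully connected networks. Theorem 3.2 gives no rate in $L$ and does not cover $C=k+2$. Its distortion may also occur at scales too small to see in a projection. It therefore does not contradict the transformer experiments of Fisher et al., but it shows that the mixup objective with weight decay does not guarantee their pattern.

## Appendix A Proofs

### A.1 Preliminaries

On a bounded set, large biases keep all neurons active. A hidden layer can therefore implement any linear map, with a shift that the next layer removes. We use this without comment, along with the following facts.

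**(F1) Factorization.** Let $f,g$ be continuous piecewise linear maps on a compact polyhedron, and suppose that $f(z)=f(z')$ implies $g(z)=g(z')$. Then $g=H\circ f$ for a ReLU network $H$.

Indeed, the image of $(f,g)$ is a compact polyhedron and is the graph of a function. That function is continuous and piecewise linear. It extends to the whole space with finitely many pieces, and the extension is a ReLU network (Arora et al., 2018).

**(F2) Smooth maps.** On a compact set, a $C^\infty$ map is a uniform limit of one-hidden-layer ReLU networks with bounded $\Omega$. This follows by applying Klusowski and Barron (2018) to each coordinate after a smooth cutoff.

**(F3) Minors.** The exterior power $\wedge^jB$ is multiplicative in $B$ and has operator norm $\sigma_1(B)\cdots\sigma_j(B)$. Suppose that a Lipschitz map on a simplex agrees on the boundary with an affine map whose linear part is $B$. Then the average of $\wedge^j$ of its derivative is $\wedge^jB$ (Dacorogna, 2008, Chapter 5).

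**(F4) Mean error controls uniform error.** If $f$ is $\Lambda$-Lipschitz and $e=\sup\|f(x^\lambda)-y^\lambda\|$, then

$$\mathbb E\|f(x^\lambda)-y^\lambda\|^2\ge c\,\min(e,1)^{2+\kappa}(1+\Lambda)^{-\kappa},$$

where $c>0$ depends only on the data, $k$ and $\alpha$.

To see this, fix indices and weights $\lambda^0$ attaining $e$. The error is at least $e/2$ on the set

$$\{(1-t)\lambda^0+t\omega:\ \omega_i\ge1/(2k),\ \textstyle\sum_i\omega_i=1\},$$

where $t$ is a small constant times $\min(e,1)/(1+\Lambda)$. This set has volume of order $t^{k-1}$. On it, all weights are at least $t/(2k)$ and one is at least $1/k$. Its Dirichlet probability is therefore at least a constant times $t^\kappa$.

### A.2 Proof of Proposition 2.1

Write $\operatorname{CE}(z,y)=\max_{p\in\Delta}[H(p)+\langle p-y,z\rangle]$, where $H$ is the entropy. By the minimax theorem, $F$ is the following function of $G=WW^\top$:

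$$\mathbb E\max_{p\in\Delta}\Big[H(p)-\frac{(p-y^\lambda)^\top G(p-y^\lambda)}{2\lambda_H}\Big]+\frac{\lambda_W}2\operatorname{tr}G.$$

On positive semidefinite matrices, this function is convex, coercive and invariant under permutations of the classes. The maximizing $p$ is unique and has positive entries.

Replacing $G$ by $\Pi G\Pi$ preserves the first term and lowers the trace unless $G=\Pi G\Pi$. Every minimizer is thus supported on $V$. Averaging over permutations gives a minimizer $G_0=g\Pi$.

Let $G_1$ be another minimizer. Equality holds in the convexity inequality at $(G_0+G_1)/2$. Hence, for almost every label, the maximizing $p$ at this midpoint also maximizes at $G_0$ and at $G_1$. This includes each label $e_i$, which has positive probability.

For that label, stationarity in $p$ gives $(G_1-G_0)(p-e_i)\in V\cap V^\perp=\{0\}$. By the symmetry of $G_0$, the vector $p-e_i$ is a nonzero multiple of $\Pi e_i$. These vectors span $V$, so $G_1=G_0$.

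The right derivative in $g$ at zero is

$$-\frac{\mathbb E\|\Pi y^\lambda\|^2}{2\lambda_H}+\frac{\lambda_W(C-1)}2<0.$$

Thus $g>0$. Finally, $G_0$ has the form $WW^\top$ because $d\ge C-1$. ∎

### A.3 Proof of Theorem 3.1, part 1

Let $\bar\mu$ be the average of the class means. By Assumption 1, the affine map

$$y(x)=S^{-1}M^\top(x-\bar\mu)+\mathbf 1/C$$

sends every mixture to its label. It is computed by the network with all neurons active and

$$W_1=S^{-1/(2L)}S^{-1/2}M^\top,\qquad W_l=S^{-1/(2L)}\quad(l\ge2).$$

This network has cost $\Omega^*$, and it has width $C-1$ in coordinates on $V$. A near-optimal sequence therefore has loss tending to zero and $\limsup\Omega\le\Omega^*$.

**Lemma A.1.** *Let Assumption 1 hold, let $k\ge C-1$, and fix $L$. Suppose that a sequence of networks has squared mixup loss tending to zero and $\limsup\Omega\le\Omega^*$. Then $\Omega\to\Omega^*$, and (3) holds uniformly on the convex hull of the data, with $y=y(x)$.*

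*Proof.* It suffices to find, within any subsequence, a further subsequence with these properties. We may thus assume that each of the finitely many bounded quantities below converges. All estimates are independent of the widths.

Put $r=C-1$ and $T=S^{-1/2}$. Let $t_1\ge\dots\ge t_r>0$ be the eigenvalues of $T$ on $V$.

**Step 1: averages of minors.** A *transversal* $a=(a_1,\dots,a_C)$ chooses one example from each class. Define

$$x_a(y)=\sum_iy_ix_{a_i},\qquad f_a(y)=\Pi h_L(x_a(y))\qquad(y\in\Delta).$$

Let $X_a:V\to\mathbb R^D$ be the linear part of $x_a(\cdot)$.

The maps $f_a$ are uniformly Lipschitz. Points of $\partial\Delta$ have at most $C-1\le k$ nonzero entries. By (F4), $\|f_a(y)-\Pi y\|\le e$ on $\partial\Delta$, for some positive $e\to0$.

Multiply $f_a(y)-\Pi y$ by $\min(1,\operatorname{dist}(y,\partial\Delta)/e)$. This makes it vanish on the boundary, keeps its Lipschitz constant bounded, and changes it only on a set of volume $O(e)$. By (F3),

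$$\operatorname{avg}_\Delta\wedge^j(Df_a\,T)\longrightarrow\wedge^jT\qquad(1\le j\le r). \tag{4}$$

Set $B_1=W_1X_aT$ and $B_l=W_l$ for $l\ge2$. Almost everywhere,

$$Df_a\,T=\Pi B_LD_{L-1}B_{L-1}\cdots D_1B_1,$$

where each $D_l=D_l(y)$ is diagonal with entries in $\{0,1\}$. Writing $s_{l,i}=\lim\sigma_i(B_l)$, we obtain

$$\prod_{i\le j}t_i\le\prod_{i\le j}\prod_{l=1}^Ls_{l,i}\qquad(1\le j\le r). \tag{5}$$

**Step 2: the cost bound.** Put $u_i=t_i^{2/L}$ and $g_i=(\prod_ls_{l,i})^{2/L}$. By (5), all partial sums of $\log(g_i/u_i)$ are nonnegative. Since $u_i$ is nonincreasing, summation by parts gives $\sum_iu_i\log(g_i/u_i)\ge0$.

Also $g_i\ge u_i+u_i\log(g_i/u_i)$, with equality only if $g_i=u_i$. Together with the arithmetic–geometric mean inequality, this yields

$$\lim\sum_l\|B_l\|_F^2\ge\sum_{i\le r}\sum_ls_{l,i}^2\ge L\sum_ig_i\ge L\sum_iu_i=\Omega^*. \tag{6}$$

Equality throughout forces, for every $l$,

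$$s_{l,i}=t_i^{1/L}\quad(i\le r),\qquad\sum_{i>r}\sigma_i(B_l)^2\to0. \tag{7}$$

Now choose the $a_i$ independently and uniformly within their classes. Let $P$ be the orthogonal projection onto the range of $M$. The map $MT$ is an isometry onto that range, the $\xi_{a_i}$ are independent and centered, and $\Gamma P=0$. Therefore

$$\begin{aligned}\mathbb E_a\|W_1X_aT\|_F^2&=\|W_1P\|_F^2+\operatorname{tr}(W_1\Gamma W_1^\top)\\&\le\|W_1\|_F^2-(1-\|\Gamma\|)\,\|W_1(I-P)\|_F^2.\end{aligned} \tag{8}$$

Average (6) over $a$, and use (8) and $\limsup\Omega\le\Omega^*$. We conclude that $\Omega\to\Omega^*$, that $W_1(I-P)\to0$, and that (7) holds for every transversal.

**Step 3: the ReLUs act linearly.** Fix a transversal. Let the columns of $U_l$ be the top $r$ left singular vectors of $B_l$. By (7), $B_l$ is within $o(1)$ of its rank-$r$ truncation. Hence, uniformly in $y$,

$$|\det(Df_a\,T)|\le\Big(\prod_{i\le r}t_i\Big)\prod_{l<L}\det(U_l^\top D_lU_l)^{1/2}+o(1).$$

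The eigenvalues of $U_l^\top D_lU_l$ lie in $[0,1]$. By (4) with $j=r$, they all tend to one in measure on $\Delta$. Thus

$$\|(I-D_l)U_l\|_F^2=r-\operatorname{tr}(U_l^\top D_lU_l)$$

tends to zero in mean, and so does $\|(I-D_l)B_l\|$.

By telescoping, the derivative of $y\mapsto h_l(x_a(y))$ is within $o(1)$ in mean of the constant matrix $A_l=B_l\cdots B_1T^{-1}$. The difference is bounded, so it also tends to zero in $L^p$ for any fixed $p>r$. Applying Morrey's inequality along each unit direction of the activation space gives

$$\sup_{y,y'\in\Delta}\big\|h_l(x_a(y))-h_l(x_a(y'))-A_l(y-y')\big\|\to0. \tag{9}$$

For $x$ in the convex hull of the data, $x-x_a(y(x))$ is bounded and lies in $\ker P$. Since $W_1(I-P)\to0$, the estimate (9) extends to the whole hull.

**Step 4: the Gram matrix.** Let $E=B_l\cdots B_1$, $E'=\Pi B_L\cdots B_{l+1}$ and $G=\lim E^\top E$. By Step 3 and (4) with $j=1$, we have $E'E\to T$. Write $\pi_j=t_1\cdots t_j$. By (7),

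$$\|\wedge^jE\|\le\pi_j^{l/L}+o(1),\qquad\|\wedge^jE'\|\le\pi_j^{1-l/L}+o(1).$$

Work in an ordered orthonormal eigenbasis $v_1,\dots,v_r$ of $T$, and apply $\wedge^j(E'E)$ to $v_1\wedge\dots\wedge v_j$. The second bound shows that the leading $j\times j$ minor of $G$ is at least $\pi_j^{2l/L}$. This minor is at most the product of the $j$ largest eigenvalues of $G$, which is at most $\pi_j^{2l/L}$ by the first bound.

All three quantities therefore agree, and the eigenvalues of $G$ are $t_i^{2l/L}$. For $j=1$, the entry $G_{11}$ equals the top eigenvalue, so $v_1$ is an eigenvector. Repeating this argument on the orthogonal complement shows that $G=T^{2l/L}$. Hence

$$A_l^\top A_l\to T^{2l/L-2}=S^{1-l/L}.$$

With (9), this proves the lemma. ∎

To obtain $\delta\to0$, insert (3) into the identity

$$\|w-tu-(1-t)v\|^2=t\|w-u\|^2+(1-t)\|w-v\|^2-t(1-t)\|u-v\|^2.$$

The claims about networks with zero loss follow by applying Lemma A.1 to constant sequences. ∎

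### A.4 Proof of Theorem 3.1, part 2

**A cheaper network.** Project $y$ orthogonally onto the affine hull of the facet $y_C=0$. The image $z$ has coordinates $z_i=y_i+y_C/(C-1)$ for $i<C$. If $y$ has at most $C-2$ nonzero entries, then $y_i=0$ for some $i<C$. Therefore

$$y=z+(C-1)\Big(\min_{i<C}z_i\Big)\Big(e_C-\frac1{C-1}\sum_{i<C}e_i\Big).$$

The first layer computes $z$, in $C-2$ orthonormal coordinates, at cost at most $\operatorname{tr}S^{-1}$. Each later layer carries $z$ at cost $C-2$.

A side branch at the end of the network computes the minimum by a binary tree, using $\min(s,t)=s-(s-t)_+$. This takes $O(\log C)$ layers, each of squared Frobenius norm $O(C)$. Rescale each of these layers to norm one. The output shrinks by a factor of at most $e^{O(\log^2C)}$. A further $O(\log^2C)$ scalar layers, with weights at most two, undo this loss and multiply by $C-1$.

Once $L$ exceeds the length of the side branch, we obtain a network with zero loss and

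$$\Omega\le(C-2)(L-1)+\operatorname{tr}S^{-1}+O(\log^2C).$$

On the other hand, $\Omega^*\ge(C-1)L-\log\det(S|_V)$. The new network is therefore strictly cheaper for all $L$ beyond some $L_0$.

If $S=\Pi$, then $L_0=O(\log^2C)$ suffices. The case $S=s^2\Pi$ reduces to this one by multiplying every weight matrix by $s^{-1/L}$ and adjusting the biases.

For $L\ge L_0$, every near-optimal sequence thus has vanishing loss and

$$\limsup\Omega<\Omega^*. \tag{10}$$

**Commutation is impossible.** Suppose that $\delta\to0$ along a subsequence. We show by induction that every layer is within $o(1)$ of an affine map on the convex hull of the data.

Assume this for the preceding layer. The next preactivation is then within $o(1)$ of an affine map $\zeta$. Consequently $\zeta_+$ commutes with taking midpoints of training inputs, up to $o(1)$.

For neuron $j$, put $p_j=\max_a\zeta_j(x_a)_+$ and $q_j=\max_a(-\zeta_j(x_a))_+$. If both are positive, the midpoint defect of this neuron on a pair attaining them is $\min(p_j,q_j)/2$. There are at most $N^2$ pairs, so

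$$\sum_j\min(p_j,q_j)^2\to0.$$

On the hull, $(\zeta_j)_+$ is within $\min(p_j,q_j)$ of either $\zeta_j$ or zero. This completes the induction.

The output is thus asymptotically affine, and it asymptotically fits the training labels. Its $(C-1)$-way mixup loss therefore tends to zero. Lemma A.1 now contradicts (10).

**Deep Neural Collapse is impossible.** Let $S=s^2\Pi$. Suppose that in each hidden layer $l$ the training activations approach a regular simplex of edge length $\sqrt2\,d_l$. Put $d_0=s$ and $d_L=1$. All $d_l$ are positive, since the weights are bounded and the labels are fitted.

For a transversal, define $H_l:V\to\mathbb R^{\text{width}}$ by $H_lv=\sum_iv_ih_l(x_{a_i})$. Every linear map $B$ on $V$ satisfies $\sum_{i<j}\|B(e_i-e_j)\|^2=C\|B\|_F^2$. Since ReLU is $1$-Lipschitz, it follows that $\|H_l\|_F\le\|W_lH_{l-1}\|_F$. Hence

$$\|W_l\|_F^2\ge(C-1)\,d_l^2/d_{l-1}^2-o(1),$$

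where for $l=1$ we average over transversals and use (8). The arithmetic–geometric mean inequality gives $\Omega\ge L(C-1)s^{-2/L}-o(1)=\Omega^*-o(1)$. This contradicts (10). ∎

### A.5 A competitor at large depth

**Lemma A.2.** *For $2\le k\le C$, there are networks of depth $L\to\infty$ that equal the identity on $\mathcal X$ and have $\Omega\le kL+o(L)$.*

The construction works in stages. Each stage carries $k$ coordinates at full strength and a backup copy at reduced strength. Each point needs the backup in only a bounded number of stages.

*Proof.* Fix $c\in(0,1)$ and a number of stages $J$. In this proof, $O(1)$ may depend on both, but not on $L$.

**Triangulation.** Define a linear map $u$ by $u(e_i)=(i,i^2,\dots,i^{k-1})$. It is injective on each face $Q$ of $\mathcal X$. Let $\iota_Q:u(Q)\to Q$ be its affine inverse there. For $j\le J$, put $v_j(y)=\sum_ij^iy_i$. Any $C$ of these functionals are linearly independent.

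Triangulate $u(\mathcal X)$ so that two conditions hold:

- Each $u(Q)$ is a subcomplex.
- Each function $v_j\circ(\iota_Q-\iota_{Q'})$ has a constant weak sign on every simplex in its domain.

A triangulation refining a suitable finite hyperplane arrangement does this. Lift it by the maps $\iota_Q$ to a triangulation of $\mathcal X$. We write $w$ for vertices below and $\nu$ for vertices above.

Call $w$ *bad at stage $j$* if $v_j$ is not injective on $u^{-1}(w)\cap\mathcal X$. This fiber has at most $2^C$ points, and fewer than $C$ of the $v_j$ identify any given pair. Each $w$ is therefore bad at no more than $q=C4^C$ stages. This bound does not depend on $J$.

**Decoding.** Let $\mathcal Z$ be the compact polyhedron of nonnegative vectors $z=(z_\nu)$ that have sum at most one and are supported on the vertices of one simplex. Define

$$a(z)_w=\sum_{u(\nu)=w}z_\nu,\qquad s_j(z)=\sum_\nu z_\nu v_j(\nu).$$

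Let $G_j$ set to zero the coordinates over vertices that are bad at stage $j$. We claim that $a(z)$ and $s_j(z)$ determine $G_jz$.

Suppose that $z,z'$ share these values. They are supported on lifts $\iota_Q$ and $\iota_{Q'}$ of the same simplex, with the same coefficients $a_w$, and

$$\sum_wa_w\,v_j(\iota_Qw-\iota_{Q'}w)=0.$$

All terms have the same weak sign, so each vanishes. If $a_w>0$ and $w$ is not bad, then $\iota_Qw=\iota_{Q'}w$. This proves the claim.

Choose also a matrix $B$ with $2k$ rows in which any $2k$ or fewer columns are independent. It is injective on $\mathcal Z$. By (F1), fixed networks recover $G_jz$ from $(a(z),s_j(z))$, and recover $z$ from $Bz$.

**One stage.** Let $m$ be an integer and put $\eta=c^m$. Between stages, the network holds $u(y)$ and the vector

$$z_\nu=g_{u(\nu)}\,\beta_\nu(y).$$

Here $\beta_\nu$ are the barycentric coordinates of $y$. The gains $g_w\in(0,1]$ do not depend on $y$, and initially they all equal one.

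In stage $j$, pass $(u(y),s_j(z),Bz)$ through $m$ layers with weight matrix $\operatorname{diag}(I_k,cI_{2k})$. The result is $(u(y),s_j(z),B(\eta z))$.

Recover $\eta z$ from the last block. Compute $a(z)$ by multiplying the barycentric coordinates of $u(y)$ by the gains, and then recover $G_jz$. Output $u(y)$ and

$$G_jz+(I-G_j)\eta z.$$

This multiplies the gains of bad vertices by $\eta$ and preserves the others. Apart from the $m$ carrying layers, the stage has depth and cost $O(1)$, since all gains are at most one.

**Total cost.** After $J$ stages, every gain is at least $\eta^q$. A linear map of bounded norm therefore computes

$$\eta^qy=\sum_\nu\frac{\eta^q}{g_{u(\nu)}}\,z_\nu\,\nu.$$

Then $qm$ layers with weight matrix $c^{-1}I_C$ restore $y$. The depth is $(J+q)m+O(1)$. Choose $m$ as large as possible and pad with $O(1)$ identity layers. This gives

$$\limsup_{L\to\infty}\frac\Omega L\le k(1+2c^2)+\frac{qC}{Jc^2}.$$

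Let $J\to\infty$ and then $c\to0$. ∎

### A.6 Proof of Theorem 3.2

We pass to subsequences freely, as in Lemma A.1. Constants may depend on the data, the loss, $k$, $\alpha$ and $K$.

**Step 1: a common form for both losses.** Let $\Phi(y)$ minimize $\ell(\cdot,y)$, and put

$$R=\mathbb E\big[\ell(h_L(x^\lambda),y^\lambda)-\ell(\Phi(y^\lambda),y^\lambda)\big].$$

For the squared loss, $\Phi$ is the identity. For cross-entropy, $\Phi(y)$ is the unique solution $h$ of

$$W^\top\operatorname{softmax}(Wh)+\lambda_Hh=W^\top y,$$

and it is smooth in $y$. The objective then equals $F(W)+R+\varepsilon\Omega$. For bounded $W$, strong convexity and smoothness make $R$ comparable to $\mathbb E\|h_L(x^\lambda)-\Phi(y^\lambda)\|^2$.

We build a competitor, taking $W$ to minimize $F$ in the cross-entropy case. Since there is no intrusion, (F1) provides a fixed network mapping $x^\lambda$ to $y^\lambda$. Follow it with the network of Lemma A.2. Finish with an approximation of $\Phi$ to accuracy $\sqrt\varepsilon$, given by (F2). Comparison shows that near-optimal networks satisfy

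$$\Omega\le kL+o(L),\qquad R=O(\varepsilon L). \tag{11}$$

For cross-entropy it also shows that $F(W)\to\min F$. By Proposition 2.1 and coercivity, $WW^\top\to g\Pi$. Thus $W^\top|_V$ has a left inverse $Z$ of bounded norm. The map

$$\Psi(h)=\operatorname{softmax}(Wh)+\lambda_HZh$$

is uniformly Lipschitz and satisfies $\Psi(\Phi(y))=y$ on $\Delta$. For the squared loss, let $\Psi$ be the identity. In both cases, $f=\Psi\circ h_L$ satisfies

$$\mathbb E\|f(x^\lambda)-y^\lambda\|^2=O(\varepsilon L)\to0. \tag{12}$$

Put $\rho_l=\prod_{i\le l}\max(1,\sigma_1(W_i))$. By (11), $\rho_L=e^{O(L)}$. The map from any hidden layer to $f$ is therefore $e^{O(L)}$-Lipschitz.

**Step 2: most weight matrices are nearly of low rank.** Let $e=\sup\|f(x^\lambda)-y^\lambda\|$. We may assume that $e$ tends to zero or stays bounded away from zero. We show that

$$\sum_l\sigma_{j+1}(W_l)^2=o(L), \tag{13}$$

with $j=k$ in the first case and $j=1$ in the second.

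**Case A: $e\to0$.** Take a face $\Delta'$ of $\Delta$ with $k+1$ vertices. Its boundary lies in $\mathcal X$. Project $f(x(y))$ onto the affine hull of $\Delta'$. The resulting map moves boundary points by at most $e$, so by Brouwer degree its image contains a fixed $k$-dimensional ball.

The set $h_L(x(\Delta'))$ thus has $k$-dimensional measure bounded below. The area formula gives $\prod_l\prod_{i\le k}\sigma_i(W_l)\ge c>0$. Using $s^2\ge1+2\log s$, we get

$$\sum_l\sum_{i\le k}\sigma_i(W_l)^2\ge kL-O(1).$$

With (11), this proves (13).

**Case B: $e$ is bounded away from zero.** The Lipschitz constant of $f$ is $O(\prod_l\sigma_1(W_l))$. By (F4) and (12), this product is at least $c(\varepsilon L)^{-1/\kappa}$. Hence

$$\sum_l\sigma_1(W_l)^2\ge(1-o(1))\,L\,\varepsilon^{-2/(\kappa L)}. \tag{14}$$

Under hypothesis 2, this contradicts (11). So hypothesis 1 holds, with $k=2$ and $\kappa=\alpha$. By (11) and (14), $\varepsilon^{-2/(\alpha L)}$ is bounded.

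We match (14) with a second competitor. Put $t=\varepsilon^{1/\alpha}$. For pairs $i<i'$, choose distinct even integers $n_{ii'}>C$, and let $n_*=1+\max n_{ii'}$. Define

$$s(y)=\sum_{i<i'}\min\{n_*y_i,\ n_*y_{i'},\ t(n_{ii'}+y_i)\}+\sum_ii\,(t-1+y_i)_+.$$

A network of bounded depth and cost computes $s$. At the vertex $e_i$ we have $s/t=i$. On the edge $ii'$ we have $s/t=n_{ii'}+y_i$ whenever $\min(y_i,y_{i'})\ge t$. A fixed piecewise linear map $\mathbb R\to\Delta$ therefore recovers $y$ from $s/t$, except on an event of probability $O(t^\alpha)=O(\varepsilon)$.

In the competitor of Step 1, replace the network of Lemma A.2 by this code and decoder. Spread the multiplication by $1/t$ evenly over $L-O(1)$ scalar layers. The result has $R=O(\varepsilon)$ and cost $L\varepsilon^{-2/(\alpha L)}+o(L)$. Near-optimality gives the same upper bound on $\Omega$. Subtracting (14) proves (13).

**Step 3: two geometric facts.** From now on, restrict $\Delta$, $V$ and $\mathcal X$ to $n$ classes, where $n=k+3$ in Case A and $n=3$ in Case B. Define

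$$\mathcal K=\{t(y-y'):\ t\ge0,\ y,y'\in\mathcal X\}.$$

This cone consists of the vectors in $V$ with at most $k$ positive and at most $k$ negative entries. It is a finite union of closed convex cones $Q$, obtained by fixing weak sign patterns.

*(a) Every continuous map $g:\Delta\to\mathbb R^j$ identifies two distinct points of $\mathcal X$.*

In Case B, $\mathcal X$ is a topological circle and $j=1$, so this is clear. In Case A, the set $\{v\in V:\|v\|_1=2\}$ is a sphere of dimension $k+1$, and the positive and negative parts $v_\pm$ of its points lie in $\Delta$. By the Borsuk–Ulam theorem, the odd map

$$v\mapsto\big(g(v_+)-g(v_-),\ \operatorname{dist}(v_+,\mathcal X)-\operatorname{dist}(v_-,\mathcal X)\big)\in\mathbb R^{k+1}$$

has a zero. The supports of $v_+$ and $v_-$ are disjoint and $k+3<2k+2$, so one of these vectors lies in $\mathcal X$. The last coordinate forces the other into $\mathcal X$ too.

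*(b) If a layer is $K$-linear with map $A$, then $\|Av\|\ge e^{-O(L)}\|v\|$ for all $v\in\mathcal K$.*

By Step 1,

$$\|f(x(y))-f(x(y'))\|\le e^{O(L)}\|A(y-y')\|\qquad(y,y'\in\mathcal X).$$

It suffices to find, for each direction $v$, a pair with $y-y'$ parallel to $v$ for which the left side is at least a fixed positive constant.

In Case A, normalize $\|v\|_1=2$ and take the pair $v_+,v_-$. This works because $e\to0$.

In Case B, after relabeling and scaling, $v=(p,-q,q-p)$ with $p,q\in[1/2,1]$. For $t\in[1/4,1/2]$, the points

$$y_t=e_3+tp(e_1-e_3),\qquad y'_t=e_3+tq(e_2-e_3)$$

differ by $tv$. The mixing density is bounded below on the intervals that they traverse. By (12), for some $t$ both points have error $o(1)$, with a bound uniform in $v$. This proves (b).

**Step 4: a volume that must keep growing.** Define

$$d_l(y,y')=\|h_l(x(y))-h_l(x(y'))\|/\rho_l.$$

This quantity is nonincreasing in $l$. For a $K$-linear layer with map $A_l$, put $N_l(v)=\|A_lv\|/\rho_l$. Then

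$$N_l(y-y')\le d_l(y,y')\le KN_l(y-y').$$

By (b) and monotonicity, on $\mathcal K$ we have

$$e^{-O(L)}\|v\|\le N_l(v)\le O(1)\|v\|,\qquad N_{l'}(v)\le KN_l(v), \tag{15}$$

whenever $l\le l'$ are both $K$-linear.

For each cone $Q$ and each $K$-linear layer $l$, set

$$B_l^Q=\operatorname{conv}\bigcup_{\substack{i\le l\\ i\ K\text{-linear}}}\{v\in Q:N_i(v)\le1\},\qquad\mathcal V_l=\prod_Q\operatorname{vol}(B_l^Q).$$

Each volume is taken in the linear span of $Q$. The sets $B_l^Q$ increase with $l$. By (15),

$$B_l^Q\subset\{N_l\le K\},\qquad c\le\mathcal V_l\le e^{O(L)}. \tag{16}$$

Fix a small $\gamma>0$. Let $l<l'$ be successive $K$-linear layers, and suppose that $\sigma_{j+1}(W_{l+1})\le\gamma$.

Apply (a) to the projection of $h_l(x(y))$ onto the top $j$ right singular directions of $W_{l+1}$. It gives distinct $y,y'\in\mathcal X$ with $d_{l+1}(y,y')\le\gamma\,d_l(y,y')$. Let $v$ be the positive multiple of $y-y'$ with $N_l(v)=1$, and choose a cone $Q$ containing $v$. Then $N_{l'}(v)\le\gamma K$.

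By convexity, $B_{l'}^Q$ contains each of the sets

$$\tfrac12\big(B_l^Q+tv\big),\qquad0\le t\le\frac1{\gamma K}.$$

By (16), these sets are disjoint for $t=0,3K,6K,\dots$. There are at least $1/(3K^2\gamma)$ such values in the range. Each set has at least $2^{-n}$ times the volume of $B_l^Q$. Therefore

$$\mathcal V_{l'}\ge\frac{2^{-n}}{3K^2\gamma}\,\mathcal V_l.$$

By (16), this can happen at most $O(L)/\log\big(2^{-n}/(3K^2\gamma)\big)$ times, where the constant in $O(L)$ does not depend on $\gamma$. By (13), only $o(L)$ layers have $\sigma_{j+1}(W_{l+1})>\gamma$. Hence

$$\limsup_{L\to\infty}\frac{\#\{l<L:\ l\text{ is }K\text{-linear}\}}L\le\frac{O(1)}{\log\big(2^{-n}/(3K^2\gamma)\big)}.$$

Letting $\gamma\to0$ proves the theorem. ∎
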